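# Dimension-Free Reflector-Induced Transport Maps: A Caffarelli Theorem on the Sphere

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper, we study the transport maps induced by a mirror as the dimension grows. We prove that the reflection map carrying the uniform measure on $S^n$ to a target of density $\psi^{-n}$ has a Lipschitz bound independent of $n$, provided that $\psi$ is bounded and satisfies an explicit convexity condition. This holds in the far field and for a spherical screen at a finite distance. Using the normal map of a mirror, we then show that every probability measure on the round sphere with Bakry–Émery curvature at least $\kappa(n-1)$ is the image of the uniform measure under a $C\kappa^{-1/2}$-Lipschitz diffeomorphism, where $C$ is an absolute constant. This is a spherical form of Caffarelli's contraction theorem, and it is sharp up to the value of $C$. The same statement is false for optimal transport: for an explicit cubic potential satisfying the curvature condition, the Brenier–McCann map has a Lipschitz constant exponential in $n$. As an application, the targets considered can be learned to any fixed Wasserstein accuracy from polynomially many samples.

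## 1 Introduction

A transport sampler draws a point from a simple source measure and applies a deterministic map. In high dimension, the Lipschitz constant of this map controls how errors propagate, how well the map can be approximated, and which concentration inequalities pass to the target. The model result is Caffarelli's theorem [6]: if $D^2V\ge\kappa\,\mathrm{Id}$ on $\mathbb R^n$, then the optimal map from the standard Gaussian to $e^{-V}dx$ is $\kappa^{-1/2}$-Lipschitz.

Sun and Zheng [27] proposed Geometric Optics Approximation Sampling (GOAS), in which the source lives on $S^n$ and the map is reflection in a mirror. They build the mirror from supporting ellipsoids, following Kochengin and Oliker [17], and test the method in dimensions up to 50. Their work raises the question of whether the map of a mirror stays regular as $n\to\infty$. The regularity theory of reflectors [15, 16, 19, 21] does not answer it, because its constants depend on $n$.

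For a source on the sphere, it has not been known whether any map satisfies an analogue of Caffarelli's bound. The natural hypothesis on a target $e^{-V}\sigma$, where $\sigma$ is the uniform probability measure, is the Bakry–Émery condition

$$\mathrm{Ric}+\nabla^2V\ge\kappa(n-1)g,\qquad\text{that is,}\qquad \nabla^2V\ge-(1-\kappa)(n-1)g. \tag{1.1}$$

Riemannian versions of Caffarelli's theorem were asked for by Villani [28], E. Milman [23], and Beck and Jerison [5]. Obstructions are known for general metrics [3, 9] and on the hemisphere [10]. Aryan, Han and Zhu [4] construct contractions onto uniform measures, for instance on convex hypersurfaces and convex subsets of the sphere.

For weighted spheres, the closest result we know is due to Fathi, Mikulincer and Shenfeld [11]. It gives the Lipschitz constant $\exp(35(\ell+\ell^2))$, with $\ell=\max|\nabla V|/\sqrt{n-1}$. Under (1.1) the gradient of $V$ can be of order $n$, and this bound is then exponential in $n$.

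The contributions of this paper are the following.

- We prove a dimension-free Lipschitz estimate for the reflection map, in the far field and for a near-field spherical screen (Theorem 3.1). It covers every potential with $\nabla^2V\ge-\frac n5g$.
- We prove that (1.1) implies the existence of a $C\kappa^{-1/2}$-Lipschitz transport map (Theorem 3.3). In high dimension it is the normal map of a convex mirror, followed by a projective transformation. The order $\kappa^{-1/2}$ is optimal.
- We show that under (1.1) both the quadratic optimal map and the far-field reflection map can have exponentially large Lipschitz constants (Theorem 3.4).
- We deduce that these targets can be learned from polynomially many samples, although a piecewise ellipsoidal mirror needs exponentially many pieces to approximate them (Corollary 4.2).

Several ingredients come from earlier work. Carlier, Figalli and Santambrogio [7] used the concavity of $\det^{1/n}$ in Caffarelli's maximum principle; see also [2]. Convexity in the gradient variable is a familiar hypothesis in second derivative estimates, as in [8]. The normal map is the subject of Aleksandrov's problem [1], which Oliker [25] identified as a transport problem. Its relation to Euclidean Monge–Ampère equations for homogeneous functions appears in Kolesnikov [18]. Our counterexample is a large-deviation counterpart of the singularities caused by non-convex target domains [21].

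Section 2 defines the two maps induced by a mirror. Section 3 states the main theorems, Section 4 gives examples and the application to sampling, and Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2 Reflector-induced transport maps

### 2.1 Source and target measures

Throughout, $n\ge2$ and $N=n+1$. We write $g$ and $\nabla$ for the metric and the connection of the unit sphere $S^n\subset\mathbb R^N$, and $D$ for the Euclidean derivative. The source measure is $\sigma$. The target is a probability measure

$$\nu=e^{-V}\sigma=\psi^{-n}\sigma,\qquad V\in C^\infty(S^n).$$

The functions $h,\psi,\chi,\varphi,\Psi$ below are extended to $\mathbb R^N\setminus\{0\}$ by homogeneity of degree one. At $x\in S^n$ we then have

$$Dh=\nabla h+hx,\qquad r[h]:=\nabla^2h+hg=D^2h|_{x^\perp}.$$

We will repeatedly use the following fact:

$$\nabla^2v\ge-\beta g\ \text{ on }S^n\quad\Longrightarrow\quad|\nabla v|\le\pi\beta,\qquad \max v-\min v\le\pi^2\beta/2. \tag{2.1}$$

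Indeed, $v(s)\ge v(0)+sv'(0)-\beta s^2/2$ along each great circle. Taking $s=2\pi$ gives the first bound, and starting from a maximum point gives the second.

### 2.2 Reflection map and normal map

A mirror is a radial graph $\{\rho(x)x:x\in S^n\}$. We describe it by $h=1/\rho$. Its **normal map** is

$$\mathcal N_h(x)=Dh(x)/|Dh(x)|.$$

Let the screen be the sphere of radius $1/a$ about the source, and assume $h>a$, so that the mirror lies inside it. The ray emitted in direction $x$ is reflected once and meets the screen at a point $-T_h(x)/a$. In the far field, $a=0$, it leaves in direction $-T_h(x)$. As usual for closed reflectors, the mirror does not block reflected rays. We call $T_h:S^n\to S^n$ the **reflection map**. With this sign convention a spherical mirror gives the identity.

The ellipsoids with foci $0$ and $-y/a$, where $y\in S^n$, have reciprocal polar radius

$$x\mapsto\Lambda+\xi\cdot x,\qquad \xi=\tau y,\quad\Lambda=\sqrt{\tau^2+2a\tau},\quad\tau>0.$$

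For $a=0$ they are paraboloids. Such a surface is tangent to the mirror at $\rho(x)x$ exactly when

$$Dh(x)=\Lambda x+\xi. \tag{2.2}$$

The requirement $|Dh-\Lambda x|=\tau$ reads

$$|Dh|^2=2h\sqrt{\tau^2+2a\tau}-2a\tau. \tag{2.3}$$

Put $\gamma=(\tau+a)/\Lambda\ge1$. The right side of (2.3) increases from $0$ to $\infty$, with derivative $2(\gamma h-a)>0$ in $\tau$. Hence $\tau$ and $\Lambda$ are smooth functions of the three scalars $(h,|Dh|^2,a)$, and these functions do not depend on $n$. By the focal property of the ellipsoid, $T_h=\xi/\tau$.

**Definition 2.1 (Admissible mirror).** A smooth function $h>a$ is *admissible* if $W:=r[h]-\Lambda g$ is positive definite everywhere.

**Proposition 2.1.** *Let $h$ be admissible and put $J=(\gamma+x\cdot T_h)/(1+\gamma\,x\cdot T_h)$. Then $J\ge1$, the map $T_h$ is a diffeomorphism, and the following hold.*

*(i) $\|dT_h\|\le J\|W\|/\tau$. Moreover, $(T_h)_\sharp\sigma=\psi^{-n}\sigma$ if and only if*

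$$(\det W)^{1/n}=J^{-1/n}\psi(\xi). \tag{2.4}$$

*(ii) $h(x')\ge\Lambda(x)+\xi(x)\cdot x'$ for all $x,x'\in S^n$.*

*(iii) If (2.4) holds and $\psi\le S$ on $S^n$, then $\max|Dh|\le\max h\le8S^2\min h$.*

In the far field, every smooth positive target is produced by an admissible mirror, which is unique up to dilation [15, 19]. Its reflection map is the unique optimal map for the cost $-\log(1+x\cdot y)$ [13, 29].

## 3 Dimension-free estimates

### 3.1 The reflection map

**Theorem 3.1 (Reflection map).** *For every $S\ge1$ there is a constant $C_S$, independent of $n$, with the following property. Suppose that $\psi\le S$ on $S^n$ and that, for some $\delta\in(0,1]$, the function $\chi=\psi+1-\delta$ on $S^n$ satisfies*

$$\nabla^2\chi+\chi g\ \ge\ \frac{\chi^2+|\nabla\chi|^2}{2\chi}\,g. \tag{3.1}$$

*Then for every $x_*\in S^n$ and every $0\le a\le\delta/C_S$ there is an admissible mirror passing through $x_*$ such that*

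$$(T_h)_\sharp\sigma=\nu,\qquad\operatorname{Lip}(T_h)\le C_S/\delta.$$

Condition (3.1) is the inequality $W\ge0$ for the function $\chi$, with $a=0$. It says that $1/\chi$ is itself the polar radius of a far-field reflector, possibly a degenerate one.

**Corollary 3.2.** *If $\nabla^2V\ge-\frac n5g$, then Theorem 3.1 applies with $\delta=1$ and $S=3$. The Lipschitz constant and the required screen radius are then bounded by an absolute constant.*

*Remark 3.1.* A bound on $\psi$ is necessary. An $L$-Lipschitz map $T$ with $T_\sharp\sigma=\nu$ is surjective and satisfies $\nu(B(Tx,Ls))\ge\sigma(B(x,s))$. Letting $s\to0$ gives $L\ge\max\psi$.

### 3.2 A Caffarelli theorem on the sphere

The normal map reaches the whole range of the curvature condition.

**Theorem 3.3 (Caffarelli theorem on the sphere).** *There is an absolute constant $C$ such that, for every $n\ge2$, every $\kappa\in(0,1]$ and every target $\nu=e^{-V}\sigma$ satisfying (1.1), there is a diffeomorphism $T$ of $S^n$ with*

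$$T_\sharp\sigma=\nu,\qquad\operatorname{Lip}(T)\le\frac{C}{\sqrt\kappa}.$$

*For $n\ge C$ one can take $T=A^{-1}\mathcal N_h/|A^{-1}\mathcal N_h|$, where $h$ describes a smooth strictly convex mirror and $A$ is a linear map that rescales one direction by an absolute factor.*

*Remark 3.2.* The theorem is false with $C=1$. For $V=\frac12(n-1)y_1+\text{const}$, condition (1.1) holds with $\kappa=\frac12$, and the additive constant is nonnegative by Jensen's inequality. Remark 3.1 gives $L\ge e^{(n-1)/(2n)}$, which exceeds $\sqrt2$ for large $n$.

### 3.3 Failure of the optimal map

In Euclidean space, Caffarelli's bound is a property of the optimal map. This is no longer so on the sphere. Define

$$v(y)=-\tfrac12y_1^2+\tfrac13y_2\bigl(1+\tfrac12y_1^2\bigr),\qquad\nu_{n,\kappa}\propto e^{-(1-\kappa)(n-1)v}\sigma. \tag{3.2}$$

**Theorem 3.4 (Exponential lower bound).** *The measure $\nu_{n,\kappa}$ satisfies (1.1) for all $n\ge2$ and $\kappa\in(0,1]$. There is $c>0$ such that, for $0<\kappa\le c$ and $n\ge1/c$, each of the following maps from $\sigma$ to $\nu_{n,\kappa}$ has Lipschitz constant at least $e^{cn}$:*

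*(i) the optimal map for the squared geodesic distance;*

*(ii) the far-field reflection map.*

In particular, (3.1) cannot be replaced by (1.1) in Theorem 3.1.

*Remark 3.3.* For a cost $-B(x\cdot y)$, the obstruction found in the proof is the derivative of $d\mapsto\cos d\;B'(\cos d)$. This derivative vanishes identically for $B=\log$, and $-\log(x\cdot y)$ is the cost for which the normal map is optimal [25]. This explains the choice of map in Theorem 3.3.

## 4 Examples and sample-based targets

### 4.1 An explicit family

The next example shows that the order $\kappa^{-1/2}$ is optimal. It also shows that condition (3.1) reaches the exact threshold for this family.

**Proposition 4.1.** *Fix $\beta>0$ and let $\nu\propto e^{\beta ny_1^2/2}\sigma$. Let $L_n$ be the infimum of the Lipschitz constants of maps that push $\sigma$ to $\nu$.*

*(i) If $\beta<1$, then for large $n$ Theorem 3.1 applies with $S=2$ and $\delta=1-\beta$. Moreover, (1.1) holds with $\kappa=1-\beta n/(n-1)$, and $\liminf L_n\ge(1-\beta)^{-1/2}$.*

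*(ii) If $\beta>1$, then $L_n$ grows at least exponentially in $n$.*

### 4.2 Learning the map from samples

One of the settings of [27] is a target known only through samples. Let $\mathcal P_\kappa$ be the class of targets satisfying (1.1), and let $W_1$ be the Wasserstein distance for the Euclidean metric.

**Corollary 4.2.** *There are absolute constants $C,c>0$ such that the following hold for $0<\epsilon<\frac12$.*

*(i) Given $K\ge n^{C/(\kappa\epsilon^2)}$ independent samples from an unknown $\nu\in\mathcal P_\kappa$, one can select a map $\widehat T$ among those provided by Theorem 3.3 so that $\mathbb E\,W_1(\widehat T_\sharp\sigma,\nu)\le\epsilon$.*

*(ii) If a probability measure on $S^n$ with $K$ atoms is within $\epsilon$ of some $\nu\in\mathcal P_\kappa$ in $W_1$, then $K\ge(c/\epsilon)^n$.*

Part (ii) applies to the measure induced by any unsmoothed mirror made of $K$ supporting ellipsoids.

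## 5 Discussion and conclusions

### 5.1 Discussion

We have worked with closed mirrors and a spherical screen. The planar screen and bounded aperture of [27] lead to a boundary value problem that is not treated here. Boundaries can cause additional obstructions, as the hemisphere examples in [10] show.

The absolute constant obtained in Theorem 3.3 is very large, and we have not tried to optimize it. Corollary 4.2(i) bounds the number of samples and does not give a polynomial-time algorithm. Part (ii) makes no claim about the softmin smoothing used in [27].

### 5.2 Conclusions

Mirrors provide transport maps on the sphere whose Lipschitz constants do not grow with the dimension, even for potentials of size $n$. For the reflection map it suffices that $\psi$ is bounded and satisfies (3.1). For the normal map, after one projective transformation, the Bakry–Émery condition suffices. This gives a Caffarelli theorem on the round sphere in a range where the optimal map has no such bound.

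## Appendix A. The reflector equation

### Proof of Proposition 2.1

(i) Write $y=T_h(x)$. By (2.2), $x\cdot y=(h-\Lambda)/\tau$, so that

$$1+\gamma\,x\cdot y=(\gamma h-a)/\tau>0. \tag{A.1}$$

In particular $y\ne-x$. The numerator of $J$ exceeds its denominator by $(\gamma-1)(1-x\cdot y)\ge0$, so $J\ge1$. We note for later use that $J$ is a smooth function of $(h,|Dh|^2,a)$ and equals $1$ when $a=0$.

Differentiate (2.2) in a direction $e\perp x$. Since $d\Lambda=\gamma\,d\tau$, we obtain

$$\tau\,dT_h(e)+(y+\gamma x)\,d\tau(e)=We.$$

Taking the scalar product with $y$ determines $d\tau(e)$. It follows that

$$\tau\,dT_h=QW,\qquad Qe:=e-\frac{y\cdot e}{1+\gamma\,x\cdot y}\,(y+\gamma x).$$

The map $Q:x^\perp\to y^\perp$ is the identity on $\{x,y\}^\perp$. If $y=x\cos\vartheta+e\sin\vartheta$ with $e$ a unit vector in $x^\perp$, then $Qe=J(e\cos\vartheta-x\sin\vartheta)$. Hence the singular values of $Q$ are $J,1,\dots,1$.

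This gives the bound on $dT_h$ and shows that the Jacobian of $T_h$ is $J\tau^{-n}\det W>0$. Since $S^n$ is simply connected, $T_h$ is a diffeomorphism. It pushes $\sigma$ to $\psi^{-n}\sigma$ exactly when its Jacobian equals $\psi(T_h)^n$, which is (2.4).

(ii) Fix $y$, and take the largest $\tau$ for which $\sqrt{\tau^2+2a\tau}+\tau y\cdot x'\le h(x')$ for all $x'$. Equality holds at some point $x$. The two surfaces are tangent there, so $T_h(x)=y$ and $\tau=\tau(x)$. Since $T_h$ is injective, every point $x$ arises in this way.

(iii) Since $r[h]>0$, the function $h$ is the support function of a convex body, and $Dh$ takes values on its boundary. Thus $|Dh|\le\max h$.

From (ii), $\Lambda\ge\tau$ and $\Lambda+\tau\ge h$, we get

$$h(x')\ge\tfrac12\bigl(\Lambda(x)+\tau(x)\bigr)\bigl(1+T_h(x)\cdot x'\bigr)\ge\tfrac12h(x)\bigl(1+T_h(x)\cdot x'\bigr). \tag{A.2}$$

A spherical cap of angular radius $\vartheta\le\pi/2$ satisfies

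$$\sigma(\text{cap})\le\tfrac12\sin^n\vartheta, \tag{A.3}$$

as the substitution $\sin s=u\sin\vartheta$ in $\int_0^\vartheta\sin^{n-1}s\,ds$ shows.

Let $x_-$ and $x_+$ be a minimum point and a maximum point of $h$. By (2.2) and (A.1), $T_h(x_+)=x_+$. The compact set $\{x:T_h(x)\cdot x_-\ge0\}$ has measure at least $\frac12S^{-n}$. By (A.3), it is not contained in the open cap about $-x_+$ with $\sin\vartheta=1/S$. It therefore contains a point $x$ with

$$1+x\cdot x_+\ge1-\cos\vartheta\ge1/(2S^2).$$

Two applications of (A.2) give $h(x_-)\ge\frac12h(x)\ge h(x_+)/(8S^2)$. ∎

## Appendix B. Proof details

### B.1 Proofs for Section 3.1

#### Proof of Theorem 3.1

In Steps 1 and 2, all constants, including those in $O(\cdot)$, depend only on $S$.

**Step 1: a lower bound for $\psi$ to second order.** Put $k=|D\chi|^2/(2\chi)$ on $S^n$, so that (3.1) reads $r[\chi]\ge kg$. Differentiation gives

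$$\nabla k=(r[\chi]-kg)\nabla\chi/\chi.$$

Thus $k$ is nondecreasing along the flow of $\nabla\chi$, and the compact set where $k$ is maximal is forward invariant under this flow. A point that maximizes $\chi$ on this set is therefore a critical point of $\chi$, and there $k=\chi/2$. Hence $0<k\le(1+S)/2\le S$.

Fix $y\in S^n$, and write $k=k(y)$ and $p=D\chi(y)-ky$. Then $|p|^2=|D\chi|^2-2k\chi+k^2=k^2$. Define $\omega$ on $\mathbb R^N\setminus\{0\}$ by

$$\psi(\zeta)=(k-1+\delta)|\zeta|+p\cdot\zeta+\omega(\zeta). \tag{B.1}$$

Equivalently, $\omega(\zeta)=\chi(\zeta)-k|\zeta|-p\cdot\zeta$. On the ray through $y$ we have $\omega=0$ and $D\omega=0$, and (3.1) gives $D^2\omega\ge0$.

**Step 2: the curvature estimate.** Let $h$ be an admissible solution of (2.4) with $h(x_*)=1$. Write $P=Dh$, $q=|P|^2$ and $r=r[h]$. By Proposition 2.1(iii),

$$(8S^2)^{-1}\le h\le\sqrt q\le8S^2.$$

For $a=0$ we have $\Lambda=\tau=q/(2h)$ and $J=1$. So if $a$ is small in terms of $S$, the three functions

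$$\Lambda-\frac q{2h},\qquad\tau-\frac q{2h},\qquad J^{-1/n}-1 \tag{B.2}$$

of the variables $(h,q)$ have $C^2$ norm $O(a)$ on this range, uniformly in $n$.

Let $\lambda$ be the maximum of $r(e,e)$ over unit tangent vectors, attained at $(x,e_1)$. We may assume $\lambda\ge1$. Complete $e_1$ to an orthonormal frame that diagonalizes $r$ at $x$. The tensor $\nabla r$ is totally symmetric, and the Ricci identity on the sphere gives

$$r_{11,ii}=r_{ii,11}+r_{11}-r_{ii}.$$

At the maximum, $r_{11,i}=0$ and $r_{11,ii}\le0$.

Let primes denote derivatives at $x$ along the great circle with direction $e_1$. Put $F=(\det W)^{1/n}$ and $F^{ii}=F/(nW_{ii})$. Then $\sum F^{ii}W_{ii}=F$, and $\Theta:=\sum F^{ii}\ge1$ by the arithmetic–geometric mean inequality. The concavity of $\det^{1/n}$ yields

$$F''\le\sum_iF^{ii}(r_{ii,11}-\Lambda'')\le\sum_iF^{ii}(r_{ii}-\lambda-\Lambda'')=F-\Theta E, \tag{B.3}$$

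where $E=\Lambda''+\lambda-\Lambda$.

We next estimate $F''$ from the right side of (2.4). Since $r_{1i,1}=r_{11,i}=0$, we have $P'=\lambda e_1$ and $P''=-\lambda x$. Consequently

$$h'=O(1),\qquad h''=\lambda-h,\qquad q'=2\lambda h',\qquad q''=2\lambda^2-2\lambda h.$$

Set $\mathcal E=\lambda+a\lambda^2$. By (B.2) and $\xi=P-\Lambda x$, the first derivatives of $\Lambda$, $\tau$ and $\xi$ are $O(\lambda)$, and

$$\Lambda''=\frac{\lambda^2}h+O(\mathcal E),\qquad\tau''=\frac{\lambda^2}h+O(\mathcal E),\qquad\xi''=-\frac{\lambda^2}h\,x+O(\mathcal E).$$

Apply (B.1) with $y=T_h(x)$. Since $|p|=k\le S$,

$$(\psi(\xi))''\ge(k-1+\delta-p\cdot x)\frac{\lambda^2}h-C\mathcal E\ge(\delta-1)\frac{\lambda^2}h-C\mathcal E.$$

Also $\psi(\xi)=O(1)$ and $(\psi(\xi))'=O(\lambda)$. The factor $J^{-1/n}$ lies in $(0,1]$, and its first two derivatives are $O(a\lambda)$ and $O(a\lambda^2)$. Therefore

$$F''\ge(\delta-1)\frac{\lambda^2}h-C\mathcal E,\qquad E\ge\frac{\lambda^2}h-C\mathcal E.$$

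If $E\ge0$, then (B.3) gives $F''+E\le F\le C$, and hence

$$\delta\lambda^2\le C(\lambda+a\lambda^2).$$

If $E<0$, the same inequality follows directly from the lower bound on $E$. For $a\le\delta/(2C)$ we conclude that $\lambda\le2C/\delta$. Since $0<W\le\lambda g$, Proposition 2.1(i) gives $\operatorname{Lip}(T_h)\le C_S/\delta$.

**Step 3: existence.** We use the continuity method. For $s\in[0,1]$ define on $S^n$

$$\psi_s=c_s(1-s+s\psi),\qquad c_s^n=\int(1-s+s\psi)^{-n}\,d\sigma.$$

By convexity $c_s\le1$, so $\psi_s\le S$. The function $\psi_s+1-\delta$ is the sum of $c_ss\chi$ and a nonnegative constant. The positive solutions of (3.1) form a convex cone containing the positive constants, because the right side of (3.1) is convex and homogeneous of degree one in $(\chi,\nabla\chi)$. Thus every $\psi_s$ satisfies the hypotheses with the same $S$ and $\delta$.

Consider the set of $s$ for which (2.4), with $\psi_s$ in place of $\psi$, has an admissible solution with $h(x_*)=1$. It contains $s=0$, with $h\equiv1$.

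This set is closed. We may assume $a\le1/(16S^2)$, so $h-a$ stays bounded away from zero. Step 2 bounds $W$ from above, and (2.4) then bounds it from below. The Evans–Krylov and Schauder estimates [12] bound all higher derivatives. These last bounds may depend on $n$ and $\psi$.

The set is also open. By the change of variables formula, the operator $h\mapsto\psi_s(T_h)^{-n}\det dT_h$ takes values in the functions of mean one. Its linearization $\mathcal A$ at a solution is a second order elliptic operator with smooth coefficients, and $\mathcal A^*1=0$. By the strong maximum principle, $\ker\mathcal A^*$ consists of the constants. Hence the range of $\mathcal A$ is the space of functions of mean zero, and $\ker\mathcal A$ has dimension one.

Since $\mathcal A^*1=0$, the common principal eigenvalue of $\mathcal A$ and $\mathcal A^*$ is zero. By the Krein–Rutman theorem, $\ker\mathcal A$ is spanned by a positive function. So $\mathcal A$ is an isomorphism from the $C^{2,\alpha}$ functions vanishing at $x_*$ onto the $C^{\alpha}$ functions of mean zero. The implicit function theorem and elliptic regularity give openness. Hence a solution exists for $s=1$. ∎

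#### Proof of Corollary 3.2

Write $\psi=e^w$ with $w=V/n$. For $\delta=1$, condition (3.1) reads

$$\nabla^2w+dw\otimes dw+\tfrac12(1-|\nabla w|^2)g\ge0.$$

By (2.1), the left side is at least $(\frac12-\frac15-\frac{\pi^2}{50})g>0$. Since $\nu$ is a probability measure, $w$ vanishes somewhere, and (2.1) gives $\psi\le e^{\pi^2/10}<3$. ∎

### B.2 Proofs for Section 3.2

We normalize volume in $\mathbb R^N$ so that the unit ball $\mathbb B$ has volume one. For a convex body $E$ we write $h_E$, $\rho_E$ and $E^\circ$ for its support function, radial function and polar body. The measure of a cone means the measure of its intersection with $S^n$. We use three classical results.

**(F1)** *Blaschke–Santaló inequality* [26]. If a convex body $E$ has centroid $z'$, then $\int h_{E-z'}^{-N}\,d\sigma=|(E-z')^\circ|\le1/|E|$.

**(F2)** *Log-concave variables* [20, Lemmas 5.4 and 5.5]. If $Y$ is a centered real random variable with a log-concave density and variance $s^2$, then $\mathbb P(Y\ge0)\ge1/e$ and its density is at most $1/s$.

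**(F3)** *Aleksandrov's theorem, with the regularity theorem of Pogorelov and Oliker* [1, 24]; see also [14]. Let $\nu'$ be a probability measure on $S^n$ with a smooth positive density. Suppose that $\nu'(\mathcal C)+\sigma(\mathcal C^\circ)<1$ for every closed convex cone $\mathcal C\ne\{0\},\mathbb R^N$, where $\mathcal C^\circ$ is the polar cone. Then there is a smooth $h>0$ with $r[h]>0$ and $(\mathcal N_h)_\sharp\sigma=\nu'$.

For a convex body $E$ and $t\ge0$, put $E^{[t]}=\{x\in S^n:h_E(x)\le t\}$.

**Lemma B.1.** *Let $E\subset\mathcal K$ be convex bodies, and let $z$ be the centroid of $\mathcal K$.*

*(i) If $|E|\ge\frac34|\mathcal K|$, then $\sigma(E^{[t]})\le\bigl(7(t+|z|)\bigr)^N/|E|$.*

*(ii) If $\mathcal K=\mathbb B$ and $|E|\ge\frac14$, then $\sigma(E^{[t]})\le4(t+2/\sqrt N)^N$.*

*Proof.* Let $z'$ be the centroid of $E$, let $p=|E|/|\mathcal K|$, and let $Z$ be uniform in $\mathcal K$. For $x\in S^n$, the variable $Y=(Z-z)\cdot x$ is centered and log-concave. Denote its variance by $s^2$. By the Cauchy–Schwarz inequality,

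$$|(z'-z)\cdot x|=\frac1p\,\bigl|\mathbb E\bigl[Y(\mathbf 1_E(Z)-p)\bigr]\bigr|\le s\sqrt{\frac{1-p}p}.$$

In case (i), (F2) gives $\mathbb P(Y\ge s/10)\ge1/e-1/10>1/4$. So $E$ meets the set $\{Y\ge s/10\}$, and $s\le10\,h_{E-z}(x)$. Therefore

$$h_{E-z'}\le(1+10/\sqrt3)\,h_{E-z}\le7(t+|z|)\quad\text{on }E^{[t]}.$$

In case (ii), $z=0$ and $s^2=1/(N+2)$, so $h_{E-z'}\le t+2/\sqrt N$ on $E^{[t]}$. In both cases the conclusion follows from (F1) and Markov's inequality. ∎

#### Proof of Theorem 3.3

Fix the absolute constants

$$M=e^{\pi^2/2},\qquad\theta=\frac1{112M^2}.$$

In this proof $C$ and $c$ denote positive absolute constants. In Steps 1–4 we assume $N\ge4/\theta^2$.

**Step 1: the target as a convex body.** Let $\varphi=e^{V/N}$ on $S^n$. By (1.1), $\nabla^2V/N\ge-(1-\kappa)g$. Since $V$ vanishes somewhere, this and (2.1) give

$$r[\varphi]\ge\kappa\varphi g,\qquad M^{-1}\le\varphi\le M. \tag{B.4}$$

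So $\mathcal K_0=\{\varphi\le1\}$ is a convex body with $M^{-1}\mathbb B\subset\mathcal K_0\subset M\mathbb B$ and $|\mathcal K_0|=\int\varphi^{-N}d\sigma=1$. The measure $\nu$ is the radial projection of the uniform measure on $\mathcal K_0$.

We now move the centroid close to the origin by a linear map. Choose a line through the origin that contains the centroid of $\mathcal K_0$. Let $A$ multiply this line by $\theta$ and fix its orthogonal complement. The body $\mathcal K=A\mathcal K_0$ lies in $M\mathbb B$, has volume $\theta$, and has centroid $z$ with $|z|\le M\theta$. The radial projection of its uniform probability measure is

$$\nu'=\Psi^{-N}\sigma,\qquad\Psi=\theta^{1/N}\varphi\circ A^{-1},\qquad\nu'\le\theta^{-1}M^N\sigma.$$

The diffeomorphism $y\mapsto A^{-1}y/|A^{-1}y|$ is $\theta^{-1}$-Lipschitz and pushes $\nu'$ to $\nu$. It remains to transport $\sigma$ to $\nu'$.

For every $x\in S^n$ we have

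$$\sigma\{y:y\cdot x\ge\tfrac12\}\ge4^{-N},\qquad\nu'\{y:y\cdot x\ge\tfrac\theta2\}\ge(4M)^{-N}. \tag{B.5}$$

For the first bound, the ball of radius $\frac14$ about $\frac34x$ lies in $\mathbb B$ and in the cone over the cap. For the second, let $U$ be the ball of radius $\frac14$ about $\frac34Ax/|Ax|$. Each $w\in U$ satisfies $Aw\cdot x\ge\frac\theta2\ge\frac\theta2|Aw|$. Moreover, $M^{-1}AU$ is a subset of $\mathcal K$ of relative volume $(4M)^{-N}$.

In the other direction, Lemma B.1 gives, for convex bodies $E$,

$$E\subset\mathcal K,\ \ |E|\ge\tfrac34|\mathcal K|\quad\Longrightarrow\quad\sigma(E^{[M\theta]})\le\frac4{3\theta}(14M\theta)^N<(4M)^{-N}, \tag{B.6}$$

$$E\subset\mathbb B,\ \ |E|\ge\tfrac14\quad\Longrightarrow\quad\nu'(E^{[\theta]})\le\frac4\theta(2M\theta)^N<4^{-N}. \tag{B.7}$$

Here we used $14M\theta=1/(8M)$, $2/\sqrt N\le\theta$ and $2^N>4/\theta$.

**Step 2: existence of the mirror.** We check the hypothesis of (F3) for a closed convex cone $\mathcal C\ne\{0\},\mathbb R^N$.

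Suppose first that $\nu'(\mathcal C)\ge\frac34$. Then (B.6), with $E=\mathcal K\cap\mathcal C$, gives $\sigma(\mathcal C^\circ)<(4M)^{-N}$. Applying (B.5) to a unit vector in $\mathcal C^\circ$ gives $\nu'(\mathcal C)\le1-(4M)^{-N}$.

Suppose next that $\sigma(\mathcal C^\circ)\ge\frac14$. Then (B.7), with $E=\mathbb B\cap\mathcal C^\circ$, gives $\nu'(\mathcal C)<4^{-N}$, while $\sigma(\mathcal C^\circ)\le\frac12$.

In both cases $\nu'(\mathcal C)+\sigma(\mathcal C^\circ)<1$, and in the remaining case this is immediate. So there is a smooth $h>0$ with $r[h]>0$ and $(\mathcal N_h)_\sharp\sigma=\nu'$. It is the support function of a convex body $\mathcal L$, and the mirror is the boundary of $\mathcal L^\circ$.

**Step 3: a dimension-free bound on the shape of the mirror.** Dilate $\mathcal L$ so that

$$\nu'\{\rho_{\mathcal L}\ge1\}\ge\tfrac34,\qquad\nu'\{\rho_{\mathcal L}\le1\}\ge\tfrac14.$$

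Since $\rho_{\mathcal L}(\mathcal N_h(x))=|Dh(x)|\ge h(x)$, we have for every $t>0$

$$\sigma\{h\le t\}\ge\nu'\{\rho_{\mathcal L}\le t\},\qquad\nu'\{\rho_{\mathcal L}\ge t\}\ge\sigma\{h\ge t\}. \tag{B.8}$$

We claim that

$$\theta^2/2\le h\le|Dh|\le2/\theta\quad\text{on }S^n. \tag{B.9}$$

Suppose that $h(x)<\theta^2/2$ for some $x$. Since $\rho_{\mathcal L}(y)\,y\cdot x\le h(x)$, we have $\rho_{\mathcal L}\le\theta$ on $\{y\cdot x\ge\theta/2\}$. By (B.5) and (B.8), $\sigma\{h\le\theta\}\ge(4M)^{-N}$.

On the other hand, $E=\mathcal K\cap M\mathcal L$ contains every point of $\mathcal K$ whose direction satisfies $\rho_{\mathcal L}\ge1$. Thus $|E|\ge\frac34|\mathcal K|$. As $\{h\le\theta\}\subset E^{[M\theta]}$, this contradicts (B.6).

Suppose now that $\rho_{\mathcal L}(y)>2/\theta$ for some $y$. Then $h\ge1/\theta$ on $\{x\cdot y\ge\frac12\}$. By (B.5) and (B.8), $\nu'\{\rho_{\mathcal L}\ge1/\theta\}\ge4^{-N}$.

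On the other hand, $E=\mathbb B\cap\mathcal L^\circ$ has volume at least $\sigma\{h\le1\}\ge\frac14$. Since $h_{\mathcal L^\circ}=1/\rho_{\mathcal L}$, we have $\{\rho_{\mathcal L}\ge1/\theta\}\subset E^{[\theta]}$. This contradicts (B.7), and (B.9) is proved.

**Step 4: the curvature estimate.** The Jacobian of $\mathcal N_h$ is $h\det r[h]/|Dh|^N$. The transport condition therefore reads $h\det r[h]=\Psi(Dh)^N$.

Put $\Phi=h^2/2$ on $\mathbb R^N\setminus\{0\}$. The matrix $D^2\Phi=hD^2h+Dh\otimes Dh$ is positive definite and homogeneous of degree zero. On $S^n$ its determinant is $h^{N+1}\det r[h]$. Hence

$$(\det D^2\Phi)^{1/N}=\frac{\Psi(D\Phi)}{|x|}\quad\text{in }\mathbb R^N\setminus\{0\}. \tag{B.10}$$

The function $\varphi$ is convex and $M$-Lipschitz. By (B.4) and the definition of $\Psi$, for $Y\ne0$ and $e\in\mathbb R^N$,

$$|D\Psi|\le C,\qquad D^2\Psi(Y)(e,e)\ge c\kappa\,\frac{\operatorname{dist}(e,\mathbb RY)^2}{|Y|}. \tag{B.11}$$

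By homogeneity, $\Phi_{ee}(x)$ attains its maximum $\lambda$ over $x\ne0$ and $|e|=1$ at some pair $(x,e)$ with $|x|=1$. There $D^2\Phi\,e=\lambda e$, $D\Phi_{ee}=0$ and $D^2\Phi_{ee}\le0$.

Differentiate (B.10) twice in the direction $e$. By the concavity of $\det^{1/N}$, the left side gives a nonpositive number. With $Y=D\Phi(x)$ we obtain

$$0\ge\lambda^2\Psi_{ee}(Y)-2\lambda(e\cdot x)\Psi_e(Y)+\bigl(3(e\cdot x)^2-1\bigr)\Psi(Y).$$

Euler's identity $D^2\Phi\,x=Y$ gives $\lambda\,e\cdot x=e\cdot Y$, so the middle term is bounded independently of $\lambda$. Since $c\le|Y|\le C$ by (B.9), it follows from (B.11) that

$$\kappa\lambda^2\operatorname{dist}(e,\mathbb RY)^2\le C,\qquad|e\cdot x|\le C/\lambda.$$

Let $\widehat Y=Y/|Y|$. By (B.9), $\widehat Y\cdot x=h/|Dh|\ge\theta^3/4$. Therefore

$$\operatorname{dist}(e,\mathbb RY)=|\widehat Y-(\widehat Y\cdot e)e|\ge\widehat Y\cdot x-|e\cdot x|\ge\theta^3/4-C/\lambda.$$

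Either $\lambda\le8C/\theta^3$, or this distance is at least $\theta^3/8$. In both cases $\lambda\le C'/\sqrt\kappa$ for an absolute constant $C'$. Since $\mathcal N_h=D\Phi/|D\Phi|$ and $|D\Phi|\ge c$ on $S^n$, we get $\operatorname{Lip}(\mathcal N_h)\le C''/\sqrt\kappa$. This proves the theorem for $N\ge4/\theta^2$.

**Step 5: the remaining dimensions.** For $N<4/\theta^2$ we use Moser's flow. By (2.1), the density $f=e^{-V}$ satisfies $c\le f\le C$ and $|\nabla f|\le C$. Solve $\Delta w=1-f$. Schauder estimates give $\|\nabla w\|_{C^1}\le C$.

The densities $f_s=1-s+sf$ and the vector fields $X_s=\nabla w/f_s$ satisfy $\partial_sf_s+\operatorname{div}(f_sX_s)=0$ and $\|X_s\|_{C^1}\le C$. The flow of $X_s$ at time one is thus an $e^C$-Lipschitz diffeomorphism that pushes $\sigma$ to $\nu$. ∎

### B.3 Proofs for Section 3.3

#### Proof of Theorem 3.4

**Step 1: the curvature condition.** Regard $v$ as the polynomial (3.2). For a unit tangent vector $e$ at $y$, with coordinates $e_i$, we have $\nabla^2v(e,e)=D^2v(e,e)-y\cdot Dv$. Hence

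$$\begin{aligned}\nabla^2v(e,e)+1&=(1-\tfrac13y_2)(1-e_1^2)+\tfrac23y_1e_1e_2+(1-\tfrac12y_2)y_1^2\\&\ge\tfrac23e_2^2-\tfrac23|y_1e_2|+\tfrac12y_1^2\ge0.\end{aligned}$$

So $\nabla^2v\ge-g$, and (1.1) holds.

**Step 2: reduction to two dimensions.** Suppose that the lower bound fails. Then, for one of the two kinds of map, there is a sequence along which $n\to\infty$, $\kappa\to0$ and $\log L_n=o(n)$. Here $L_n\ge1$ is the Lipschitz constant of the map $T_n$.

Put $b(x,y)=B(x\cdot y)$, where $B(\cos d)=-d^2/2$ in case (i) and $B(\cos d)=\log(1+\cos d)$ in case (ii). In both cases $T_n$ is smooth and is the unique optimal map for the cost $-b$ [19, 22, 29]. There are potentials with

$$u_n^*(y)=\max_x\bigl(b(x,y)-u_n(x)\bigr),\qquad u_n(x)+u_n^*(T_nx)=b(x,T_nx).$$

After normalization, they are uniformly bounded and uniformly Lipschitz. In case (i) this follows from the Lipschitz continuity of $b$. In case (ii) we take $u_n=\log h$ with $\max h=1$, using Proposition 2.1(ii). Since $|v|\le1$, Proposition 2.1(iii) applies with $S=e^2$ and bounds $1/h$ and $|Dh|$. The bounds for $u_n^*$ then follow from $e^{u_n^*(y)}=\max_x(1+x\cdot y)/h(x)\ge2$.

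By uniqueness, $T_n$ commutes with $x_1\mapsto-x_1$ and with all orthogonal transformations of the last $n-1$ coordinates. Since $\nabla u_n(x)=\nabla_xb(x,T_nx)$, the potentials are invariant under these transformations. Let

$$\Pi(x)=\Bigl(x_1,x_2,\sqrt{1-x_1^2-x_2^2}\Bigr)\in H:=\{x\in S^2:x_3\ge0\},$$

and regard $H$ as a subset of $S^n$. We have $\Pi x\cdot\Pi y\ge x\cdot y$, and $B$ is increasing. Thus $\overline T_n=\Pi\circ T_n|_H$ is $L_n$-Lipschitz, maps $\{x_1=0\}$ into itself, and satisfies

$$u_n(x)+u_n^*(\overline T_nx)=b(x,\overline T_nx).$$

It pushes $\Pi_\sharp\sigma$ to $\Pi_\sharp\nu_{n,\kappa}$. With respect to area on $H$, these two measures have densities $e^{-(n-2)I_0+o(n)}$ and $e^{-(n-2)I_1+o(n)}$, with uniform error terms. Here

$$I_0(x)=-\log x_3,\qquad I_1(y)=-\log y_3+v(y)-\text{const},\qquad\min I_1=0.$$

Pass to a subsequence along which $u_n\to u$ and $u_n^*\to u^*$ uniformly on $H$. The limits are Lipschitz and satisfy $u(x)+u^*(y)\ge b(x,y)$. Call $(x,y)$ a *contact pair* when equality holds. We claim the following.

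**(a)** Every interior point $y$ of $H$ belongs to a contact pair $(x,y)$ with $I_0(x)\le I_1(y)$.

**(b)** Every interior point $x$ of $H$ with $x_1=0$ belongs to a contact pair $(x,y)$ with $y_1=0$ and $I_1(y)\le I_0(x)$.

For (a), the ball of radius $1/n$ about $y$ has target measure $e^{-nI_1(y)+o(n)}$. Its preimage has the same source measure, so it contains a point $x^{(n)}$ with $I_0(x^{(n)})\le I_1(y)+o(1)$. Any limit point of $x^{(n)}$ has the required properties.

For (b), the ball of radius $1/(nL_n)$ about $x$ has source measure $e^{-nI_0(x)+o(n)}$, because $\log L_n=o(n)$. Its image lies in the ball of radius $1/n$ about $\overline T_nx$. The latter ball therefore contains a point where $I_1\le I_0(x)+o(1)$. Any limit point of $\overline T_nx$ has the required properties.

**Step 3: local coordinates.** Let $t_*\in(-\pi/2,0)$ be the minimum point of the strictly convex function $-\log\cos t+\frac13\sin t$ on $(-\pi/2,\pi/2)$. We use coordinates $(s,\alpha)$ for $x$ and $(t,\eta)$ for $y$, defined by

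$$x=(\sin\alpha,\ \cos\alpha\sin s,\ \cos\alpha\cos s),$$

$$y=\bigl(\sin\eta,\ \cos\eta\sin(t_*+t),\ \cos\eta\cos(t_*+t)\bigr).$$

The function $I_1$ is geodesically convex, since $\nabla^2(-\log y_3)\ge g$ and $\nabla^2v\ge-g$. The point $(t,\eta)=(0,0)$ is critical, so $I_1$ vanishes there. With $i(s)=-\log\cos s$ and $j(t)=I_1(t,0)$, we have

$$I_0(s,\alpha)=i(s)+i(\alpha),\qquad I_1(t,\eta)=j(t)+O(\eta^4). \tag{B.12}$$

The second identity holds because $-\log\cos\eta-\frac12\sin^2\eta$ and $\cos\eta\,(1+\frac12\sin^2\eta)-1$ are both $O(\eta^4)$.

We have $j(0)=j'(0)=0$ and $j''>0$. For small $t\ge0$, define $\bar s(t)\ge0$ by $i(\bar s(t))=j(t)$. This function is smooth, with $\bar s(0)=0$ and $\bar s'(0)>0$.

From now on, subtract $b(0,0;y)$ from both $b(x;y)$ and $u^*(y)$ near $y=(0,0)$. This does not change the contact pairs. Near the origin, the new function $b(s,\alpha;t,\eta)$ is smooth and has three properties:

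- it vanishes when $s=\alpha=0$;
- it is invariant under $(\alpha,\eta)\mapsto(-\alpha,-\eta)$;
- it satisfies $c\le b_{st}\le C$, since $b_{st}$ at the origin equals $1$ in case (i) and $1/(1+\cos t_*)$ in case (ii).

By (a), the two origins form a contact pair, so we may assume $u(0,0)=u^*(0,0)=0$. For points near the origin, the partners given by (a) and (b) are also near the origin.

At a contact pair $(x,y)$, the function $u^*-b(x;\cdot)$ has a minimum at $y$. Hence, wherever the restriction of $u^*$ to a coordinate line is differentiable, its derivative equals the corresponding partial derivative of $b$. The same holds for $u$. We will integrate these derivatives along three segments.

**Step 4: an upper bound for $u^*$.** Let $\eta>0$ be small. At $y=(0,\eta)$, (a) and (B.12) give a partner with $|s|+|\alpha|\le C\eta^2$. Since $b_\eta$ vanishes for $s=\alpha=0$, we have $|b_\eta|\le C\eta^2$ at this pair. Integration gives

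$$u^*(0,\eta)\le C\eta^3. \tag{B.13}$$

Now let $y=(t,\eta)$ with $t>0$ small, and write $\bar s=\bar s(t)$. The partner $(s,\alpha)$ from (a) satisfies $i(s)+i(\alpha)\le i(\bar s)+C\eta^4$. As $i''\ge1$,

$$(s-\bar s)\tan\bar s+\tfrac12(s-\bar s)^2+\tfrac12\alpha^2\le C\eta^4. \tag{B.14}$$

By symmetry, $b_{t\alpha}=0$ when $\alpha=\eta=0$. Also, $b_t(s,0;t,\eta)$ is even in $\eta$ and vanishes for $s=0$. Taylor's formula therefore gives

$$b_t(\bar s,\alpha;t,\eta)\le b_t(\bar s,0;t,0)+C(\alpha^2+|\alpha|\eta+t\eta^2). \tag{B.15}$$

Put $\Delta=b_t(s,\alpha;t,\eta)-b_t(\bar s,0;t,0)$.

If $t\le\eta$, then (B.14) gives $|\alpha|\le C\eta$ and $s-\bar s\le C\eta^2$. By (B.15) and the bounds on $b_{st}$, we get $\Delta\le C\eta^2$.

If $t\ge\eta$, then (B.14) gives $s-\bar s\le Ct\eta^2-c\alpha^2/t$. Hence, for $t$ small enough,

$$\Delta\le C(\alpha^2+|\alpha|\eta+t\eta^2)-c\alpha^2/t\le C't\eta^2.$$

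Integrating in $t$ and using (B.13), we obtain

$$u^*(t,\eta)\le\int_0^tb_t(\bar s(t'),0;t',0)\,dt'+Ct^2\eta^2+C\eta^3. \tag{B.16}$$

**Step 5: an upper bound for $u$, and the contradiction.** For small $s>0$, the point $(s,0)$ has by (b) a partner $(t',0)$ with $t'\le\bar s^{-1}(s)$. Since $b_{st}>0$,

$$u(\bar s(t),0)\le\int_0^{\bar s(t)}b_s(s,0;\bar s^{-1}(s),0)\,ds. \tag{B.17}$$

By the chain rule, the integrals in (B.16) and (B.17) add up to $b(\bar s(t),0;t,0)$. Since $u+u^*\ge b$, we get

$$b(\bar s(t),0;t,\eta)-b(\bar s(t),0;t,0)\le Ct^2\eta^2+C\eta^3.$$

Divide by $\eta^2$ and let $\eta\to0$. This gives

$$b_{\eta\eta}(\bar s(t),0;t,0)\le Ct^2\quad\text{for all small }t>0. \tag{B.18}$$

We now compute the left side. For $\alpha=0$ we have $x\cdot y=\cos\eta\cos(t_*+t-s)$. With $G(d)=\cos d\;B'(\cos d)$, it follows that

$$b_{\eta\eta}(\bar s(t),0;t,0)=G(t_*+t)-G\bigl(t_*+t-\bar s(t)\bigr)=G'(t_*)\,\bar s'(0)\,t+O(t^2).$$

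In case (i), $G(d)=d\cot d$. In case (ii), $G(d)=\cos d/(1+\cos d)$. Both functions have positive derivative on $(-\pi/2,0)$. This contradicts (B.18). ∎

### B.4 Proofs for Section 4

#### Proof of Proposition 4.1

Under $\nu$, the coordinate $y_1$ has density proportional to $(1-t^2)^{(n-2)/2}e^{\beta nt^2/2}$. If $T$ is $L$-Lipschitz and $T_\sharp\sigma=\nu$, the Poincaré inequality for $\sigma$ gives, for smooth $f$,

$$\operatorname{Var}_\nu f\le\frac{L^2}n\int|\nabla f|^2\,d\nu. \tag{B.19}$$

(i) By Laplace's method, $\int e^{\beta ny_1^2/2}d\sigma\to(1-\beta)^{-1/2}$ and $n\operatorname{Var}_\nu y_1\to(1-\beta)^{-1}$. The lower bound on $L_n$ follows from (B.19). The first limit shows that $\psi=c_ne^{-\beta y_1^2/2}$ with $c_n\to1$.

We have $\nabla^2(-y_1^2/2)\ge-(1-2y_1^2)g$, which gives (1.1). With $\chi=\psi+\beta$, it also gives

$$\nabla^2\psi+\Bigl(\frac\chi2-\frac{|\nabla\psi|^2}{2\chi}\Bigr)g\ge\Bigl(\frac\chi2-\beta\psi(1-2y_1^2)-\frac{\beta^2y_1^2\psi}2\Bigr)g\ge\frac{\beta-(2\beta-1)\psi}2\,g.$$

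The last expression is nonnegative for large $n$, because $0<\psi\le c_n$ and $2\beta-1<\beta$. This is (3.1).

(ii) For $\beta>1$, the function $\log(1-t^2)+\beta t^2$ is not maximal at $0$. Hence $\nu\{|y_1|\le t_0\}\le e^{-cn}$ for some $t_0,c>0$ and all large $n$. Apply (B.19) to a fixed smooth odd function of $y_1$ that equals $1$ for $y_1\ge t_0$. ∎

#### Proof of Corollary 4.2

(i) Let $L=C/\sqrt\kappa$ be the bound in Theorem 3.3. Put $\epsilon'=\epsilon/10$ and $d=\lceil L^2/\epsilon'^2\rceil$.

Each map $T$ of that theorem, viewed as a map into $\mathbb R^N$, has Dirichlet energy at most $nL^2$. Spherical harmonics of degree greater than $d$ have eigenvalue at least $nd$. So $T$ is within $\epsilon'$ in $L^2(\sigma)$ of its projection onto the harmonics of degree at most $d$.

These projections lie in the unit ball of a space of dimension $m\le N(N+1)^d$. Hence the family of maps contains a $3\epsilon'$-net $\{T_j\}$ in $L^2(\sigma)$ with at most $(3/\epsilon')^m$ elements. The measures $\nu_j=(T_j)_\sharp\sigma$ form a $3\epsilon'$-net of $\mathcal P_\kappa$ in $W_1$.

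We select one of them by the minimum distance method of Yatracos [30]. For each pair $i,j$, choose a 1-Lipschitz function $f_{ij}$ that attains $W_1(\nu_i,\nu_j)$ in Kantorovich duality. Put $\|\mu\|=\max_{i,j}|\int f_{ij}\,d\mu|$. Let $\nu^K$ be the empirical measure, and let $\widehat T=T_l$, where $l$ minimizes $\|\nu_l-\nu^K\|$. If $W_1(\nu_j,\nu)\le3\epsilon'$, then

$$W_1(\nu_l,\nu)\le3\epsilon'+\|\nu_l-\nu_j\|\le3\epsilon'+2\|\nu_j-\nu^K\|\le9\epsilon'+2\|\nu-\nu^K\|.$$

Hoeffding's inequality gives $\mathbb E\|\nu-\nu^K\|\le C\sqrt{m\log(3/\epsilon')/K}$. This is at most $\epsilon'/2$ for the stated values of $K$.

(ii) By Markov's inequality, at least half of the mass of $\nu$ lies within distance $2\epsilon$ of the atoms. By (B.4), $\nu\le M^N\sigma$. Then (A.3) gives $KM^N(2\epsilon)^n\ge1$, which proves the claim. ∎
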